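# Sudden Learning: which jumps a finite alphabet allows

Claude

*Autonomous unpublished manuscript*

In 1990 Györgyi found that a perceptron with binary weights reaches perfect generalization in a jump [2]. Chernowitz's account of leveraged learning [1] lets us study such jumps without choosing a model. A Bayesian learner hears the answers to questions in random order, and progress is read off the entropy of the answers still to come. For the Reed–Muller priors computed there, this entropy falls from 0.9 to 0.1 bit in six questions, at every size tried.

How suddenly can a prior learn? If the answer alphabet may grow with the number of questions, Reed–Solomon codes go from full entropy to none in one step [3]. This paper keeps the alphabet fixed. Three ideas guide it:

1. A jump can arrive on schedule only if almost all answers contribute the same evidence toward it.
2. Over a finite alphabet, that common amount of evidence has finitely many possible values.
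3. Away from both ends of a run, two surviving hypotheses typically agree at least as often as chance. This limits what one more answer can separate.

## Summary of results

**1. Setup.** There are $Q$ questions and a fixed number $A\ge2$ of answers. Put $m=\log_2A$ and $u=1/A$. The true map $\psi$ is drawn from the learner's prior. Questions arrive in a uniformly random order, independent of $\psi$. The first $\ell$ form the set $S_\ell$, and the rest are *open*. The column $M^{(\ell)}_{\cdot,q}$ of the answer table is the posterior law of $\psi(q)$. Write

$$
h_\ell=\frac1{Q-\ell}\sum_{q\notin S_\ell}H\big(M^{(\ell)}_{\cdot,q}\big),\qquad \gamma_\ell=\mathbb E\,h_\ell .
$$

Thus $h_\ell$ belongs to one run, and $\gamma_\ell$ is the nonincreasing staircase of [1]. Limits are taken as $Q\to\infty$ along an arbitrary sequence of priors.

**2. Sudden windows have quantized heights.** Take deterministic times $\ell_-<\ell_+$, and put $w=\ell_+-\ell_-$. Call this window **sudden** if it has plateaus much longer than $w^2$ on both sides. Precisely, there are integers $r\le\min(\ell_-,Q-1-\ell_+)$ with

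$$
w^2/r\to0,\qquad \gamma_{\ell_--r}-\gamma_{\ell_-}\to0,\qquad \gamma_{\ell_+}-\gamma_{\ell_++r}\to0 .
$$

An interior jump of the limiting profile that is completed within $o(\sqrt Q)$ questions gives such a window. For every sudden window, the distance from the **height** $J=h_{\ell_-}-h_{\ell_+}$ to the finite set

$$
\mathcal J_A=\big\{\log_2(1/v):\ v>0\text{ is the value of a zero-sum game with a }0/1\text{ matrix of at most }A\text{ columns}\big\}
$$

tends to zero in probability. For one-bit and two-bit answers,

$$
\mathcal J_2=\{0,1\},\qquad \mathcal J_4=\log_2\big\{1,\tfrac43,\tfrac32,\tfrac53,2,\tfrac52,3,4\big\}.
$$

**3. The list and the scale are exact.** Fix $t\in(0,1)$ and a nonzero $J_0\in\mathcal J_A$. There are priors whose profile is a single step at $t$, with $J\to J_0$ in probability on the windows $\lfloor tQ\rfloor\pm d$ whenever $1\ll d\ll Q$. With $\sqrt Q\ll d\ll Q$ instead, every $J_0\in(0,m]$ occurs.

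**4. What one answer can clear.** For every prior and $1\le\ell\le Q-2$,

$$
\gamma_{\ell+1}\ \ge\ u\,\gamma_\ell-5A\Big(\frac1\ell+\frac1{\sqrt{Q-\ell}}\Big).
$$

The factor $u$ is best possible when $A$ is a prime power.

**5. The steepest linear staircase.** Let $A$ be a prime power, let each prior be uniform on a linear code over $\mathbb F_A$, and let $\ell,\,Q-\ell\to\infty$. Put

$$
c_i=\sum_{n\ge1}(-1)^{n-1}u^{\,n(n-1)/2+in},\qquad i\in\mathbb Z .
$$

For fixed $i\in\mathbb Z$ and $j\ge1$:

- (a) if $\liminf\gamma_\ell\ge mc_i$, then $\liminf\gamma_{\ell+j}\ge mc_{i+j}$;
- (b) $\limsup(\gamma_\ell-\gamma_{\ell+2j-1})\le m(1-2c_j)$.

Random linear codes attain both bounds. For binary linear codes in this limit, the largest single step is $0.2206\ldots$ bit, and a fall of $0.8$ bit needs at least six questions.

## 1. A thought experiment

Let the truth be a uniformly chosen word of a random binary linear code of dimension $Q/2$. Almost every answer halves the set of candidates. The open columns stay fair until a few questions before $Q/2$, and they are settled a few questions after. The height is one bit, and we can name the time of the jump in advance.

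Now try to build a jump of half a bit.

> **Example 1.** Put such a code on half of the questions, and let the learner know that all other answers are zero. The height is $\frac12$, and each run still ends abruptly. But it ends when enough *code* questions have come up, and their number fluctuates by order $\sqrt Q$. No shorter window fixed in advance will catch it.

Adding noise or bias to the codewords meets the same obstacle. Some answers then weigh more than others, and the accumulated evidence performs a random walk. A third letter offers a way out.

> **Example 2.** Let $A=3$. Each of many hypotheses forbids one random letter at every question, and the answer is a fair choice between the other two. Whatever the answer, it eliminates a third of the wrong hypotheses and treats the survivors equally. The jump arrives on time, with height $\log_23-1$.

Both effects are familiar in specific settings. In channel coding, the variance of the evidence per symbol is the dispersion, which governs the square-root term in the coding rate [5]. For random formulas and graphs, Wilson [4] showed that a transition has at least square-root width when a positive fraction of the items are *bystanders*, with no effect on the outcome. The known zeros of Example 1 are bystanders.

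We borrow Wilson's principle that the composition of a random sample must fluctuate. An arbitrary prior, however, comes with no channel and need have no bystanders. The quantity that fluctuates has to be found in the answer table itself.

## 2. Sudden windows

### 2.1 Where they occur

Suppose the staircases converge to a profile $\gamma(\cdot)$ on $(0,1)$, as in the thermodynamic limit of [1]. Say that a jump at $t$ is *completed* in a window if $\ell_\pm/Q\to t$ and $\gamma_{\ell_\pm}\to\gamma(t^\pm)$. If $w=o(\sqrt Q)$, take $r=\lceil w\sqrt Q\rceil$. Then $w^2/r\to0$ and $r=o(Q)$, so monotonicity supplies both plateaus. The window is sudden.

Very short windows need no assumption on the prior, provided we may enlarge them. Let $k/Q\to t\in(0,1)$ and $d=Q^{o(1)}$, with $d\to\infty$. Put $d_i=d^{3^i}$ for $0\le i\le I$, where $I\to\infty$ so slowly that $d_I=Q^{o(1)}$. The staircase falls by at most $m$ in total. So for some $i<I$, it falls by at most $m/I$ on $[k-d_{i+1},k-d_i]$ and $[k+d_i,k+d_{i+1}]$ together. The window $k\pm d_i$ is then sudden.

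### 2.2 What a plateau provides

For disjoint sets of questions $U,V$, let

$$
s(U\mid V)=-\log_2\Pr\big(\psi(U)\mid\psi(V)\big)
$$

be the surprisal of the true answers on $U$, given those on $V$. There are $A^{|U|}$ answer patterns, so

$$
\Pr\big(s(U\mid V)>m|U|+z\big)\le2^{-z}. \tag{1}
$$

Hence $\|s(U\mid V)\|_2\le m|U|+3$, and the surprisal of one answer has uniformly bounded moments. All random question sets below are independent of $\psi$, and uniform subject to the stated constraints.

**Lemma A (columns stand still).** *Let $V\subseteq V'$ and $q\notin V'$ be random, with sizes such that $\gamma_{|V|}-\gamma_{|V'|}\to0$. Then $\Delta=s(q\mid V)-s(q\mid V')\to0$ in $L^2$, and the distance between the two columns at $q$ tends to zero in probability.*

*Proof.* We have $\mathbb E\Delta=\gamma_{|V|}-\gamma_{|V'|}$ and $\mathbb E\,2^{-\Delta}\le1$. So the nonnegative variable $2^{-\Delta}-1+\Delta\ln2$ has mean tending to zero. This gives $\Delta\to0$ in probability, and (1) upgrades it to $L^2$. Also, $\mathbb E\Delta$ is the mean relative entropy between the columns, so Pinsker's inequality gives the last claim. ∎

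The next statement is a form of the pinning lemma of Montanari and of Raghavendra and Tan [6, 7].

**Lemma B (answers average out).** *Suppose $\gamma_\ell-\gamma_{\ell+1}\to0$. Let $O$ be a random set of open questions with $|O|\to\infty$, and write $\pi_q=M^{(\ell)}_{\cdot,q}$. If $\varphi$ is a fixed bounded function, or $\varphi(\pi,a)=-\log_2\pi(a)$, then*

$$
\frac1{|O|}\sum_{q\in O}\Big[\varphi\big(\pi_q,\psi(q)\big)-\sum_a\pi_q(a)\varphi(\pi_q,a)\Big]\to0\quad\text{in }L^1 .
$$

*Proof.* Let $\varphi$ be bounded. Given the history, each bracket has mean zero. By Pinsker's inequality, the covariance of two brackets is at most a constant times the square root of the posterior mutual information of their answers. That information averages to $\gamma_\ell-\gamma_{\ell+1}$. So the second moment is $O\big(|O|^{-1}+\sqrt{\gamma_\ell-\gamma_{\ell+1}}\big)$. For the logarithm, truncate and use (1). ∎

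### 2.3 Every answer gains equally

Fix a sudden window. By Lemma A and the continuity of entropy, moving $\ell_-$ one step to the left changes $J$ by $o(1)$ in probability. Do so, and replace $r$ by $\lfloor r/3\rfloor$. The staircase is now asymptotically constant on $[\ell_--r,\ell_-+1]$ and on $[\ell_+,\ell_++3r]$. We have $\ell_++3r<Q$ and $w^2/r\to0$, and we may assume $w\le r$.

For a question $q$ that is still open after the window, define its **gain**

$$
\Lambda(q)=s(q\mid S_{\ell_-})-s(q\mid S_{\ell_+}).
$$

We will show that, for a uniformly chosen such $q$,

$$
\Lambda(q)-J\to0\quad\text{in probability.} \tag{2}
$$

Let $C$ be the first $\ell_--r$ questions, $R$ the next $r$, and $U$ the $w$ questions of the window. Let $R'$ be the following $r+w$ questions. The remaining set $O$ has more than $r$ elements. Draw $q$ uniformly from $O$.

*First, the gain hardly depends on $R$.* Define

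$$
\widetilde\Lambda(q)=s(q\mid C)-s(q\mid C\cup R').
$$

This is the gain in a second run that reaches time $\ell_+$ through $R'$. Apply Lemma A to $C\subseteq C\cup R$. Apply it also to each of $C\cup R'$ and $C\cup R\cup U$ inside their union, whose size is at most $\ell_++2r$. The three applications give

$$
\|\Lambda(q)-\widetilde\Lambda(q)\|_2\to0. \tag{3}
$$

*Second, the gain is an increment of a function of size $O(w)$.* Put $F(V)=s(U\mid C\cup V)$. Expanding $s(U\cup\{q\}\mid C\cup R)$ by the chain rule in both orders gives

$$
\Lambda(q)=F(R)-F(R\cup\{q\}). \tag{4}
$$

These two facts conflict unless the gain is nearly constant, since $r$ unequal increments would make $F$ fluctuate by $\sqrt r\gg w$.

To make this exact, condition on $\psi,C,U,R'$. This fixes the pool $P=R\cup O$, the function $F$, and the values of $\widetilde\Lambda$ on $P$. The set $R$ is still a uniform $r$-subset of $P$. Let $\lambda$ be the average of $\widetilde\Lambda$ over $P$, put $g=\widetilde\Lambda-\lambda$, and write $\bar g(V)$ for the average of $g$ over $V$.

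Given $R$, the question $q$ is uniform in $O$. Given the set $R\cup\{q\}$, it is uniform in that set. Therefore (4) yields

$$
\mathbb E\big[g(q)\Lambda(q)\big]=\mathbb E\big[\bar g(O)F(R)\big]-\mathbb E\big[\bar g(R\cup\{q\})F(R\cup\{q\})\big].
$$

Both averages run over uniform samples of at least $r$ points from a population of mean zero. Each has $L^2$ norm at most $\|g(q)\|_2/\sqrt r$. Since $\|g(q)\|_2^2=\mathbb E[g(q)\widetilde\Lambda(q)]$, Cauchy–Schwarz gives

$$
\|g(q)\|_2\ \le\ \|\Lambda(q)-\widetilde\Lambda(q)\|_2+\frac{2(mw+3)}{\sqrt r}\ \longrightarrow\ 0 .
$$

Together with (3), this shows $\|\Lambda(q)-\lambda\|_2\to0$.

It remains to identify $\lambda$. By Jensen's inequality, the average of $\Lambda$ over $O$ is $\lambda+o(1)$ in $L^2$. At either time $\ell_\pm$, the set $O$ is a large uniform sample of the open questions. So Lemma B shows that the average of $s(\cdot\mid S_{\ell_\pm})$ over $O$ is $h_{\ell_\pm}+o(1)$ in probability. Hence $\lambda-J\to0$, which proves (2).

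### 2.4 From equal gains to a game

Let $\pi$ and $\pi^+$ be the columns at $q$ before and after the window, and let $\xi=\psi(q)$. The tuple $(\pi,\pi^+,\xi,J)$ lies in a fixed compact space. Take any subsequential limit in distribution, and keep the same letters. It satisfies

$$
\Pr(\xi=a\mid\pi,\pi^+,J)=\pi^+(a),\qquad
\Pr(\xi=a\mid\pi,J)=\pi(a),\qquad
\pi^+(\xi)=2^J\pi(\xi). \tag{5}
$$

The first identity holds at every finite size and passes to the limit against continuous test functions. The third is (2).

For the second, take continuous $f_1,f_2$ and a letter $a$. Apply Lemma B at time $\ell_-$ with $\varphi(\pi,b)=f_1(\pi)\mathbf 1_{b=a}$, averaging over the questions open at time $\ell_+$. Since $J$ does not depend on which of these questions is $q$,

$$
\mathbb E\big[f_2(J)f_1(\pi)\big(\mathbf 1_{\xi=a}-\pi(a)\big)\big]\to0,
$$

as required.

Let $B$ be the support of $\pi^+$ and put $v=2^{-J}$. The first and third identities give $\pi^+(a)=\pi(a)/v$ for every $a\in B$, almost surely. In the limit, then, a sudden window acts on a column only by *eliminating letters*. The first and second identities give $\pi=\mathbb E[\pi^+\mid\pi,J]$. So, conditionally on $\pi$ and $J$, the random set $B\subseteq\operatorname{supp}\pi$ obeys

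$$
\pi(B)=v\ \text{ almost surely},\qquad \Pr(a\in B)=v\ \text{ for every }a\in\operatorname{supp}\pi. \tag{6}
$$

Consider the game in which one player names a possible value of $B$, the other names a letter of $\operatorname{supp}\pi$, and the first wins if the letter is in the set. By (6), each player can force the winning probability to be $v$. So $v$ is the value of the game, and $J\in\mathcal J_A$ almost surely. This holds in every subsequential limit, which proves the convergence in Result 2.

### 2.5 The list of heights

Conversely, take a $0/1$ game with at most $A$ columns and value $v>0$, where the row player maximizes. Read rows as sets of columns. Let $\pi$ be an optimal column strategy, and let $B$ be an optimally chosen random row, intersected with $\operatorname{supp}\pi$. Complementary slackness gives (6). Thus (6) describes $\mathcal J_A$ exactly.

By a theorem of Shapley and Snow [8], a nonzero game value equals $\det N/(\mathbf 1^{\mathsf T}\operatorname{adj}(N)\mathbf 1)$ for some nonsingular square submatrix $N$. Up to sign, the denominator is the determinant of $N$ bordered by ones, with a zero in the corner. This is a $0/1$ matrix of order at most $A+1$, so $\mathcal J_A$ is finite.

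Also, (6) gives $\mathbb E|B|=v\,|\operatorname{supp}\pi|$. The set $B$ is nonempty, and it is a proper subset of the support if $v<1$. So either $v=1$ or $u\le v\le1-u$.

For $A=2$ this leaves $v\in\{1,\frac12\}$. Since $0\le h_\ell\le1$, a height near one means $h_{\ell_-}\approx1$ and $h_{\ell_+}\approx0$. With probability tending to one, a sudden binary window either leaves $h_\ell$ essentially unchanged or takes the table from almost all fair coins to almost all settled answers. In particular,

$$
\gamma_{\ell_-}-\gamma_{\ell_+}=\Pr(J>\tfrac12)+o(1).
$$

A sudden partial step of the average staircase is therefore a total collapse on a fraction of the runs. All-or-nothing behavior has been proved for sparse regression [9], and for noiseless channels under conditions on the prior and the channel [10]. Here it follows from the shape of the staircase alone.

> **Example 3.** For $A=4$, Hadamard's bound limits a $0/1$ determinant of order at most five to $6^3/2^5<7$. The fractions in $[\frac14,\frac34]$ with denominator at most six are
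> $$\tfrac14,\ \tfrac13,\ \tfrac25,\ \tfrac12,\ \tfrac35,\ \tfrac23,\ \tfrac34 .$$
> A uniform $j$-subset of $n\le4$ equally likely letters gives $v=j/n$. For $v=\frac25$, take $\pi=(2,1,1,1)/5$. Let $B$ be the first letter with probability $\frac25$, and each pair of the other letters with probability $\frac15$. The complements give $v=\frac35$. This proves the stated list $\mathcal J_4$.

## 3. Priors that jump

Result 3 comes from Shannon's random coding construction. Take a pair $(Z,\xi)$ of finitely valued random variables, with $\xi$ an answer. Suppose the information density

$$
\iota=\log_2\frac{\Pr(\xi\mid Z)}{\Pr(\xi)}
$$

has mean $J_0>0$ and variance $\sigma^2$. Put $k=\lfloor tQ\rfloor$ and $K=\lceil2^{kJ_0}\rceil$, and fill a $K\times Q$ codebook with independent copies $Z_{i,q}$ of $Z$.

Each codebook defines a prior. Nature draws a uniform row $D$, and answers the questions independently, using the law $\Pr(\,\cdot\mid Z_{D,q})$ at $q$. Let $\eta_D$ be the average entropy of these $Q$ laws, and let $\eta$ be its mean over $D$. Let $E_\ell$ be the mean posterior entropy of $D$ after $\ell$ answers. Then $\gamma_0\ge\gamma_\ell\ge\eta$, and the chain rule gives

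$$
\sum_{j<\ell}\gamma_j=\ell\eta+\log_2K-E_\ell .
$$

Consequently

$$
T:=\sum_{j<k}(\gamma_0-\gamma_j)=k(\gamma_0-\eta)-\log_2K+E_k, \tag{7}
$$

and monotonicity gives

$$
\gamma_0-\gamma_{k-d}\le T/d,\qquad \gamma_{k+d}-\eta\le E_k/d. \tag{8}
$$

Now average over the codebook. Given the true row and the answers, a wrong row has expected likelihood ratio $2^{-\iota_1-\dots-\iota_k}$, where the $\iota_j$ are independent copies of $\iota$. By Jensen's inequality,

$$
\mathbb E\,E_k\le\mathbb E\log_2\big(1+K2^{-\iota_1-\dots-\iota_k}\big)\le2+\sigma\sqrt k .
$$

Concavity gives $\mathbb E\gamma_0\le H(\xi)$, while $\mathbb E\eta=H(\xi\mid Z)$. So (7) gives $\mathbb E\,T\le\mathbb E\,E_k$. Finally, $\mathbb E|\eta_D-H(\xi\mid Z)|\le m/\sqrt Q$. By Markov's inequality we can fix a codebook with

$$
T+E_k=O(1+\sigma\sqrt Q),\qquad \mathbb E_D\big|\eta_D-H(\xi\mid Z)\big|\to0 .
$$

For these codebooks $\eta\to H(\xi\mid Z)$, and (7) gives $\gamma_0\to H(\xi)$.

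Let $1+\sigma\sqrt Q\ll d\ll Q$. Both differences in (8) tend to zero, so the profile is one step at $t$. They are also mean relative entropies. The first compares a column at time $k-d$ with its initial value. The second compares the law $\Pr(\,\cdot\mid Z_{D,q})$ with the column at time $k+d$. The open questions are a large uniform sample, so Pinsker's inequality gives $h_{k-d}-\gamma_0\to0$ and $h_{k+d}-\eta_D\to0$ in probability. Hence $J\to J_0$.

For $J_0=\log_2(1/v)\in\mathcal J_A$, take $Z=B$ from (6) and draw $\xi$ from $\pi$ conditioned on $B$. Then $\xi$ has law $\pi$ and $\iota=J_0$ identically, so $\sigma=0$. For arbitrary $J_0\in(0,m]$, let $Z$ be a uniform letter, and obtain $\xi$ by resampling it with a suitable probability. This proves Result 3.

## 4. What one answer can clear

We now look inside the window, one question at a time. The prior is again arbitrary.

### 4.1 Surviving maps agree

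Put $n=Q-\ell$. Draw a second map $\psi'$ independently from the posterior at time $\ell$. Let $\alpha$ be the fraction of open questions on which $\psi$ and $\psi'$ agree. We claim

$$
\mathbb E\,(u-\alpha)_+^2\le\frac8{\ell^2}+\frac6n . \tag{9}
$$

This is an analogue, for random revealed coordinates, of Talagrand's positivity principle for spin-glass overlaps [11].

Fix $0<\varepsilon\le u$ and put $r=\min(\ell,\lfloor\varepsilon n/2\rfloor)$. Condition on the history at time $\ell-r$. Let $P$ be the posterior then, and let $U$ be the next $r$ questions. Call two maps *far* if they agree on at most a fraction $u-\varepsilon/2$ of the $n+r$ questions open at that time. If $\alpha\le u-\varepsilon$, then $\psi$ and $\psi'$ are far.

For a pattern $y$ on $U$, let $P_y$ be its probability. Let $b_y\le P_y^2$ be the $P\otimes P$ mass of far pairs that both answer $y$. Given $U$, the probability that $\psi$ and $\psi'$ are far is

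$$
\sum_{y:\,P_y>0}\frac{b_y}{P_y}\le\sum_y\sqrt{b_y}\le\Big(A^r\sum_yb_y\Big)^{1/2}.
$$

A fixed far pair agrees on all of $U$ with probability at most $(u-\varepsilon/2)^r$. Averaging over $U$ therefore gives

$$
\Pr(\alpha\le u-\varepsilon)\le(1-A\varepsilon/2)^{r/2}\le e^{-\varepsilon\ell/2}+e^{1/4-\varepsilon^2n/4}.
$$

Integrating against $2\varepsilon\,d\varepsilon$ proves (9).

### 4.2 Agreement preserves entropy

The next step is a form of the classical contraction of information by a channel whose rows overlap [12]. Our overlap bound has exceptions, so we prove the version needed.

Fix the history at time $\ell$, and let $\delta^2$ be the conditional mean of $(u-\alpha)_+^2$. Take open questions $q,q'$ and a letter $a$ with $p=M^{(\ell)}_{a,q'}\in(0,1)$. Let $\nu$ and $\nu'$ be the laws of $\psi(q)$ given $\psi(q')=a$ and given $\psi(q')\ne a$.

The function $\phi(x,y)=x\log_2(1+y/x)$, with $\phi(0,y)=0$, is homogeneous of degree one and nondecreasing in each argument. So the contribution of $a$ to $H(\psi(q')\mid\psi(q))$ is

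$$
\sum_b\phi\big(p\nu_b,(1-p)\nu'_b\big)\ \ge\ p\log_2\frac1p\ \sum_b\nu_b\nu'_b .
$$

Average over all open $q$. The last sum becomes the mean of $\alpha$ given the event $\psi(q')=a\ne\psi'(q')$. That event has probability $p(1-p)$, so this mean is at least $u-\delta/\sqrt{p(1-p)}$.

The inequality $\ln(1+x)\le\sqrt x$ gives $p\log_2(1/p)\le\sqrt{p(1-p)}/\ln2$. Summing over $a$ and averaging over $q'$, we obtain

$$
\frac{n-1}n\,\mathbb E\big[h_{\ell+1}\mid\text{history}\big]\ \ge\ u\,h_\ell-\frac{A\delta}{\ln2}.
$$

Taking expectations and using (9) proves the inequality of Result 4. Its sharpness is shown in Section 5.1.

In the language of [1], the expected table entropy cleared by the next answer, per bit of expected surprisal, is

$$
1+(Q-\ell-1)\,\frac{\gamma_\ell-\gamma_{\ell+1}}{\gamma_\ell}.
$$

The first answer can have leverage $Q$. Once $\ell$ and $Q-\ell$ are large, with $\gamma_\ell$ bounded away from zero, the ceiling is $(1-u+o(1))(Q-\ell)$. The coefficient $1-u$, found in [1] for the sharp spike prior, thus bounds every prior in this range.

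## 5. Linear priors

Let $A$ be a prime power and let the prior be uniform on a linear code. Questions are the columns of a generator matrix, and $H(\psi(S))=m\operatorname{rank}S$. Write $\operatorname{cl}S$ for the set of questions in the span of $S$.

For a given dimension, uniformly distributed nonzero columns are known to be extremal. They maximize the probability of drawing a basis [13], and also the expected rank [14]. Alon, Sivashankar and Zhu prove a nonlinear counterpart of the first statement [15]. Those results bound how much has been learned by a given time. Result 5 bounds a *second difference* of the expected rank, at any time away from the ends and with no assumption on the dimension.

### 5.1 The random staircase

The series for $c_i$ satisfies

$$
c_i=u^i(1-c_{i+1}),\qquad c_i+c_{1-i}=1. \tag{10}
$$

The first identity is a shift of the summation index. The second says that $\sum_{n\in\mathbb Z}(-1)^nu^{n(n-1)/2+in}=0$, which follows by pairing $n$ with $1-2i-n$.

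Take a uniformly random $K\times Q$ generator matrix, with $K=\lfloor tQ\rfloor$ and $0<t<1$. Let $\rho_k$ be the rank of its first $k$ columns, and let $\bar\gamma_k$ be the mean of $\gamma_k/m$ over matrices. The $k$th column is outside the span of its predecessors exactly when the row space of the first $k$ columns contains the $k$th unit vector. All nonzero vectors are equally likely to lie in that row space. Therefore

$$
1-\bar\gamma_k=\mathbb E\,A^{\rho_k-K},\qquad \bar\gamma_{k-1}=\mathbb E\,\frac{A^{\rho_k}-1}{A^k-1}. \tag{11}
$$

This gives $\bar\gamma_{K+i-1}=u^i(1-\bar\gamma_{K+i})+o(1)$. Iterating shows that $\bar\gamma_{K+i-1}\to c_i$.

The convergence also holds in probability over the matrix. To compute the second moment, take two independent choices of an asked set together with a fresh question. They share $(t+o(1))K$ columns, which are linearly independent with probability tending to one. Given those columns, the two events that the fresh question lies outside the span are independent. By invariance under $GL_K$, their conditional probabilities do not depend on which independent columns were given. So the variance tends to zero.

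By (10), this staircase attains both bounds of Result 5. Since $c_{i+1}/c_i\to u$ as $i\to\infty$, it also proves the sharpness in Result 4.

> **Example 4.** For $A=2$:
>
> | $i$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
> |---|---|---|---|---|---|---|---|---|
> | $c_i$ | .9394 | .8826 | .7794 | .6103 | .3897 | .2206 | .1174 | .0606 |
>
> By Result 5(b), the largest limiting falls over one, three and five questions are $0.2206$, $0.5587$ and $0.7651$. Six questions achieve $c_{-2}-c_4=0.8220$. The six questions observed in [1] therefore cannot be cut to five by long binary linear codes, away from the ends of the run.

### 5.2 Swapping one question

Return to an arbitrary linear code. For a set $S$, let $X(S)$ be the fraction of questions outside $S$ that lie in $\operatorname{cl}S$. Let $Y(S)$ be the fraction of questions $e\in S$ with $e\notin\operatorname{cl}(S-e)$. For a uniform set of size $\ell+1$,

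$$
\mathbb EY=\gamma_\ell/m,\qquad 1-\mathbb EX=\gamma_{\ell+1}/m. \tag{12}
$$

Let $T$ be a uniform $\ell$-set and let $e\notin T$ be uniform. Up to errors that vanish in probability,

$$
X(T)\ge uX(T+e),\qquad Y(T+e)\ge uY(T). \tag{13}
$$

For the first inequality, let $W\supseteq W'$ be the spaces of codewords vanishing on $T$ and on $T+e$. The difference $\psi-\psi'$ is uniform on $W$, and $\alpha$ is its fraction of zeros outside $T$. The mean of $\alpha-u$ over $W$ is $(1-u)X(T)$, and its mean over $W'$ is at least $(1-u)X(T+e)$. Since $|W'|\ge u|W|$,

$$
u(1-u)X(T+e)\le\mathbb E_W(\alpha-u)_+=(1-u)X(T)+\mathbb E_W(u-\alpha)_+ .
$$

The last term vanishes in probability by (9). The second inequality in (13) is the first applied to the dual code, because $Y(S)$ equals the dual code's $X$ at the complement of $S$.

Now draw distinct $e,f\notin T$, and put $S=T+e$ and $S'=T+f$. Let $\mathcal E$ be the event that $f\in\operatorname{cl}T$ and $e\notin\operatorname{cl}T$. Three facts describe it.

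- Given $S'$, the probability of $\mathcal E$ is $(1-X(S'))(1-Y(S'))$.
- On $\mathcal E$, we have $X(S')=X(T)+o(1)$, because the span is unchanged. We also have $Y(S)=Y(T)+o(1)$, because $e$ takes part in no linear relation within $S$. So (13) gives $X(S')\ge uX(S)$ and $Y(S')\ge uY(S)$, up to vanishing errors.
- Given $T$ and $e\notin\operatorname{cl}T$, the probability that $f\in\operatorname{cl}T$ is at least $X(T)$, hence at least $uX(S)$ up to a vanishing error. Given $S$, the probability that $e\notin\operatorname{cl}T$ is $Y(S)$.

Evaluate $\mathbb E[\mathbf 1_{\mathcal E}X(S')^jY(S')^k]$ by the first fact, and bound it below by the other two. The sets $S$ and $S'$ have the same law. So every subsequential limit of $(X(S),Y(S))$ satisfies

$$
\mathbb E\big[(1-X)(1-Y)X^jY^k\big]\ \ge\ u^{j+k+1}\,\mathbb E\big[X^{j+1}Y^{k+1}\big]\qquad(j,k=0,1,2,\dots). \tag{14}
$$

Call a law on $[0,1]^2$ **admissible** if it satisfies (14).

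### 5.3 A continued fraction

We show that for every admissible law and every $i\in\mathbb Z$,

$$
\mathbb EY\ge c_i\quad\Longrightarrow\quad1-\mathbb EX\ge c_{i+1}. \tag{15}
$$

Fix a depth $L\ge1$. For $x,y\ge0$ and $0\le n<L$, define

$$
\Phi_L(x,y)=\max(x,y),\qquad \Phi_n(x,y)=x+y-\frac{(1-u^{n+1})\,xy}{\Phi_{n+1}(x,y)},
$$

with value zero at the origin. Write $\Phi_n=y+x\big(1-(1-u^{n+1})y/\Phi_{n+1}\big)$. Downward induction shows that each $\Phi_n$ is symmetric, homogeneous of degree one, nondecreasing in each argument, and between $\max(x,y)$ and $x+y$. The same expression shows that $\Phi_0$ has slope at least $u$ in $x$.

*The bound.* Put $\mu_{j,k}=\mathbb E X^jY^k$. We claim that

$$
\Phi_n(\mu_{j+1,k},\mu_{j,k+1})\le\mu_{j,k}\qquad\text{whenever }j+k=n\le L. \tag{16}
$$

At $n=L$ this holds because $X,Y\le1$. For smaller $n$, write $x=\mu_{j+1,k}$, $y=\mu_{j,k+1}$ and $p=\mu_{j+1,k+1}$. Then (14) reads

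$$
\mu_{j,k}\ge x+y-(1-u^{n+1})p .
$$

If $p=0$ we are done. Otherwise $x,y>0$, and it suffices to show $p\le xy/\Phi_{n+1}(x,y)$.

Cauchy–Schwarz gives $\mu_{j+2,k}\,\mu_{j,k+2}\ge p^2$. Hence $\mu_{j+2,k}\ge px/y$ or $\mu_{j,k+2}\ge py/x$. In the first case, the induction hypothesis gives

$$
x\ge\Phi_{n+1}(\mu_{j+2,k},p)\ge\frac py\,\Phi_{n+1}(x,y).
$$

The second case is symmetric. This proves (16), and in particular

$$
\Phi_0(\mathbb EX,\mathbb EY)\le1. \tag{17}
$$

*The random code lies on the boundary.* Let $i\ge0$ and $y=u^i$. The corank of a uniform $K\times(K+i)$ matrix converges in law to [16]

$$
P(d)=u^{d(d+i)}\,\frac{\prod_{l>d}(1-u^l)}{\prod_{l=1}^{d+i}(1-u^l)},\qquad d=0,1,2,\dots
$$

Put $\beta_n=\sum_dP(d)u^{dn}$. By (11), $\beta_1=1-c_{i+1}$, and so $y\beta_1=c_i$. The weights satisfy

$$
P(d+1)(1-u^{d+1})(1-yu^{d+1})=yu^{2d+1}P(d).
$$

Multiplying by $u^{(d+1)n}$ and summing over $d$ gives

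$$
\beta_n=(1+y)\beta_{n+1}-(1-u^{n+1})\,y\,\beta_{n+2}.
$$

So the ratios $\beta_n/\beta_{n+1}\ge1$ obey the same recursion as the numbers $\Phi_n(1,y)\ge1$. Each step of that recursion is $1$-Lipschitz on $[1,\infty)$. Moreover $\beta_n\to P(0)>0$, so $\beta_L/\beta_{L+1}\to1=\Phi_L(1,y)$. It follows that $\Phi_0(1,y)\to1/\beta_1$ as $L\to\infty$. By homogeneity,

$$
\Phi_0(1-c_{i+1},c_i)\to1. \tag{18}
$$

By (10), replacing $i$ with $-i$ swaps the two arguments. So (18) holds for all $i\in\mathbb Z$.

If $\mathbb EY\ge c_i$ and $\mathbb EX=1-c_{i+1}+\varepsilon$ with $\varepsilon>0$, then (18) and the slope bound give $\Phi_0(\mathbb EX,\mathbb EY)\ge1+u\varepsilon-o(1)$. For large $L$ this contradicts (17). That proves (15).

### 5.4 Several steps

By (12), iterating (15) along subsequences proves Result 5(a).

For (b), call a pair *allowed* if it equals $(\mathbb EY,1-\mathbb EX)$ for an admissible law. Admissibility survives mixing laws and exchanging $X$ with $Y$. So the allowed pairs form a convex set, invariant under $(x,x')\mapsto(1-x',1-x)$.

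Pass to a subsequence on which $x_k=\lim\gamma_{\ell+k}/m$ exists for $0\le k\le2j-1$, and symmetrize:

$$
z_k=\tfrac12\big(x_k+1-x_{2j-1-k}\big).
$$

Consecutive terms of $z$ form allowed pairs, and $z_{j-1}=1-z_j$. If $z_j<c_1$, then $z_{j-1}>c_0$, contradicting (15). Thus $z_j\ge c_1$, and further applications of (15) give $z_{2j-1}\ge c_j$. Finally,

$$
x_0-x_{2j-1}=1-2z_{2j-1}\le1-2c_j,
$$

which is Result 5(b).

## 6. Discussion and next steps

### 6.1 A fast fall inside a slow one

Result 2 needs its plateaus. They are present when a whole interior jump takes $o(\sqrt Q)$ questions, and they can be found by enlarging any interior window of $Q^{o(1)}$ questions. A fall of width $Q^{1/3}$ inside a further fall of width $Q^{1/2}$ is not covered. The missing step is (3), since the gains might then depend on the very questions being resampled. Whether a prior can exploit this to produce a new height is left open.

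### 6.2 The steepest step without linearity

Linearity cannot be removed from Result 5 as a whole. Take $A=2$ and the noiseless codebook of Section 3, with $2^{\ell+3}$ rows of fair bits. Let $e(\lambda)=\mathbb E\log_2(1+N)$ for $N$ Poisson with mean $\lambda$. The number of surviving wrong rows is asymptotically Poisson, so the codebook average of $\gamma_\ell-\gamma_{\ell+5}$ tends to

$$
e(8)-e(4)-e(\tfrac14)+e(\tfrac18)\approx0.785 .
$$

This exceeds the linear optimum $0.7651$.

For a single step we know of no binary prior that beats the random linear code. Results 4 and 5 place the limiting optimum over all binary priors, away from the ends of the run, between $0.2206\ldots$ and $\frac12$. This number is the most that one random answer can say about another on average, in the middle of a long run. Its value remains to be found.
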